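\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{Lower bounds for completing logically constrained HORPO}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[500]{Theory of computation~Equational logic and rewriting}

\keywords{Higher-order term rewriting, constrained rewriting, path orderings, lower bounds}

\usepackage{mathtools}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\nf}{{\downarrow_\kappa}}
\newcommand{\arrtype}{\Rightarrow}
\newcommand{\grmain}{\sqsupset}
\newcommand{\geqmain}{\sqsupseteq}
\newcommand{\ismain}{\approx}
\newcommand{\rpomain}{\mathrel{{\sqsupset}\!{\sqsupset}}}
\newcommand{\grpred}{\rhd}
\newcommand{\geqpred}{\unrhd}
\newcommand{\eqpred}{\equiv}
\newcommand{\grsort}{\blacktriangleright}
\newcommand{\geqsort}{\mathrel{\underline{\blacktriangleright}}}
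\newcommand{\symb}[1]{\mathtt{#1}}
\newcommand{\afun}{\symb{f}}
\newcommand{\bfun}{\symb{g}}
\newcommand{\filter}{\pi}
\newcommand{\Rules}{\mathcal{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\SigP}{\Sigma_2^{\mathrm{p}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\Sq}{\mathit{Sq}}
\newcommand{\Pre}{\mathit{Pre}}

\begin{document}

\maketitle

\begin{abstract}
Kop's HORPO for Logically Constrained Simply Typed Rewriting Systems is justified by an unconstrained
ordering that \emph{covers} it. We study the largest constrained reduction pair covered by the same
ordering, over linear integer arithmetic. For a fixed Presburger-definable ordering on values, this
pair is decidable and orientability is $\SigP$-complete, whereas for Kop's pair it is in $\PNP$. If
the well-founded ordering on values may be chosen freely, orientability is $\Sigma^1_2$-complete, and
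so strictly harder than termination. The heights of the value orderings that are then needed have
supremum $\delta^1_2$, whereas heights below $\omega^2$ suffice for Kop's pair. Moreover, every sound
termination criterion that subsumes the largest pair is $\SigP$-hard in the first setting (provided
that $1$ is ordered above $0$), and $\Pi^1_1$-hard in the second.
\end{abstract}

\section{Introduction}

We take the definition of Logically Constrained Simply Typed Rewriting Systems (LCSTRSs)
from~\cite{guo:kop:24,ghkv:24}. Kop~\cite{kop:24} builds a weakly monotonic HORPO for these systems
in two layers. The first is a pair $(\geqmain,\grmain)$ of relations on terms, which treats values as
constants at the bottom of the precedence, compared by a well-founded \emph{value ordering}
$\grsort$. The second is a pair of constrained relations, which we call the \emph{syntactic pair}.
The coverage lemma of~\cite{kop:24} says that every instance of a comparison in the second layer is,
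after calculation, a comparison in the first.

The converse fails. Suppose that $\symb{c}$ is above $\bfun$ in the precedence, no argument is
filtered, and $\grsort$ is the usual ordering on $\Nat$. Every instance of
\[
\bfun\ (\symb{c}\ x)\ (\symb{c}\ y) \to \symb{c}\ z
\quad [x \geq 0 \wedge y \geq 0 \wedge z + z = x + y]
\]
is decreasing, because one of the two arguments of $\bfun$ is at least $\symb{c}\ z$. The syntactic
pair does not see this, as it has to select the same argument for all instances. This paper
determines what it costs to close the gap. The limit of all improvements that keep the first layer is
the following constrained reduction pair.

\begin{definition}\label{def:maximal}
A \emph{requirement} is a tuple $(s,t,\varphi,L)$ of two terms of equal type, a constraint, and a
finite set of variables of theory sorts. A substitution is \emph{admissible} for it if it maps
$\Var(\varphi)$ to values that satisfy $\varphi$, and $L$ to ground theory terms. The \emph{maximal
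pair} is $(\succeq^\star,\succ^\star)$, where $\succ^\star$ contains the requirements such that
$(s\gamma)\nf \grmain (t\gamma)\nf$ for all admissible $\gamma$, and $\succeq^\star$ is defined in
the same way from $\geqmain$.

A \emph{problem} consists of finitely many non-theory symbols and finitely many requirements, each
marked as strict or weak. It is \emph{orientable with $\grsort$} if, for some precedence and filter,
the strict requirements are in $\succ^\star$ and the weak ones in $\succeq^\star$. It is
\emph{strongly} orientable if the filter can be taken to regard all arguments. It is
\emph{syntactically} orientable if the syntactic pair can be used in place of the maximal pair.
\end{definition}

A finite rewrite system is viewed as the problem with a strict requirement
$(\ell,r,\varphi,\Var(\varphi) \cup (\Var(r) \setminus \Var(\ell)))$ for each rule
$\ell \to r\ [\varphi]$. Strongly orientable systems terminate (Lemma~\ref{lem:sound}). One might
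hope that a different termination method could accept all of them at lower cost. To address this, we
call any set of terminating systems a \emph{sound criterion}, and say that it \emph{subsumes} the
maximal pair if it contains all strongly orientable systems.

Over linear integer arithmetic, we obtain the following results.
\begin{center}
\begin{tabular}{l|l|l}
 & fixed definable $\grsort$ & freely chosen $\grsort$ \\
 & (Section~\ref{sec:fixed}) & (Section~\ref{sec:free}) \\ \hline
syntactic orientability & in $\PNP$ & in $\Delta^1_1$ \\
orientability & $\SigP$-complete & $\Sigma^1_2$-complete \\
any subsuming sound criterion & $\SigP$-hard if $1 \grsort 0$ & $\Pi^1_1$-hard \\ \hline
heights needed, syntactic pair & & below $\omega^2$ \\
heights needed, maximal pair & & supremum $\delta^1_2$
\end{tabular}
\end{center}
Here $\delta^1_2$ is the supremum of the order types of the $\Delta^1_2$ well-orderings of $\Nat$; it
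exceeds the first non-recursive ordinal. All lower bounds in the table hold for first-order systems.
We also show that, when left-hand sides may contain applied variables, the filter of~\cite{kop:24}
makes orientability $\SigP$-hard without any use of the theory.

For unconstrained first-order rules, orientability by a recursive path ordering is
NP-complete~\cite{kri:nar:85}, and for the lexicographic path ordering (LPO) it reduces to SAT even
with argument filterings~\cite{cod:etal:06}. The constrained path orderings
of~\cite{kop:nis:13,guo:kop:24,kop:24} are given by inference rules. Orienting all instances of a
constrained rule is considered in~\cite{kop:13}, but we know of no earlier complexity results for
doing so with a path ordering. In ordering constraint solving, the precedence is given and \emph{all}
variables range over ground terms. For LPO that problem is NP-complete with total
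precedences~\cite{nie:93} and undecidable in general~\cite{end:26}. Completeness for $\Pi^1_1$ is
known from unbounded nondeterminism~\cite{apt:plo:86} and from dependency pair
problems~\cite{egsz:11}. Reductions that produce either a termination proof of a given form or a
non-terminating program were used for linear ranking functions by Ben-Amram~\cite{ben:14}.

The following conventions are in force throughout:
\begin{itemize}
\item The theory has the sorts $\mathsf{int}$ and $\mathsf{bool}$, with $+$, $-$, the comparisons and
  the Boolean connectives. Multiplication by a constant abbreviates a sum, and (non-)divisibility by
  a constant is expressed with additional variables in the constraint. \emph{Definable} means
  definable in Presburger arithmetic.
\item $s\nf$ is the normal form of $s$ under calculation steps $\to_\kappa$. Unless stated otherwise,
  the arguments and results of non-theory symbols have the non-theory sort $\mathsf{o}$.
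\item A relation $E$ is well-founded if there is no infinite chain $a_0\ E\ a_1\ E \cdots$. In that
  case $\mathrm{rank}(a) = \sup\{\mathrm{rank}(b)+1 \mid a\ E\ b\}$, and the \emph{height} of $E$ is
  $\sup_a (\mathrm{rank}(a)+1)$. The height of a value ordering is its height on $\Int$.
\item Reductions are many-one, and run in polynomial time in the case of $\SigP$.
\end{itemize}

\section{The covering ordering}\label{sec:cover}

We first recall what we need from~\cite{kop:24}.

\subsection{Ingredients}

The ordering has three parameters:
\begin{itemize}
\item a \emph{precedence} $\geqpred$, which is a quasi-ordering on the finitely many non-value
  symbols, with strict part $\grpred$ and equivalence $\eqpred$;
\item a \emph{filter} $\filter$, which gives the set of argument positions that each symbol
  \emph{regards}; theory symbols regard all their arguments, and $\filter$ is \emph{full} if all
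  symbols do;
\item a \emph{value ordering} $\grsort$, which is a well-founded strict ordering on the values of
  each sort.
\end{itemize}
The precedence is extended by placing all values below all other symbols, and letting $v \geqpred w$
for values if $v \grsort w$, or $v = w$, or $w$ is $\grsort$-minimal. This is the transitive closure
of the extension in~\cite{kop:24}. Thus distinct values are equivalent exactly if both are minimal.
On $\Int$, the relations $\grpred$ and $\grsort$ assign the same ranks, and they coincide if
$\grsort$ is total.

\subsection{Relations}

Two types have the same \emph{structure} if they become equal when all sorts are identified. We call
$s = a\ s_1 \cdots s_n$ and $t = b\ t_1 \cdots t_n$ \emph{parallel} if $a$ and $b$ are the same
variable, or are function symbols of the same type structure with $a \eqpred b$ and
$\filter(a) = \filter(b)$. A variable is taken to regard all its arguments. Writing $\geqmain$ for
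the union of $\ismain$ and $\grmain$, the relations are generated by:
\begin{description}
\item[(Eq)] $s \ismain t$ if $s,t$ are parallel and $s_i \ismain t_i$ for all regarded $i \leq n$.
\item[(Args)] $s \grmain t$ if $s,t$ are parallel, $s_i \geqmain t_i$ for all regarded $i \leq n$,
  and $s_i \grmain t_i$ for at least one of these.
\item[(Rpo)] $s \grmain t$ if $s,t$ have the same type structure and $s \rpomain t$.
\end{description}
For $s \rpomain t$ we require that $s = \afun\ s_1 \cdots s_n$, that $\afun$ regards all its missing
arguments, and one of:
\begin{description}
\item[(Select)] $s_i \geqmain t$ for a regarded argument $s_i$.
\item[(Appl)] $t = t_0\ t_1$ with $s \rpomain t_0$ and $s \rpomain t_1$.\footnote{The condition on
  $t_0$ is missing from the printed definition in~\cite{kop:24}, but is used in its proofs; without
  it we would have $\afun\ x \grmain \afun\ x$. We likewise read the syntactic pair as including this
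  condition and the one on missing arguments, as its coverage lemma requires.}
\item[(Copy)] $t = \bfun\ t_1 \cdots t_k$ with $\afun \grpred \bfun$, and $s \rpomain t_j$ for all
  regarded $t_j$.
\item[(Lex)] $t = \bfun\ t_1 \cdots t_k$ with $\afun \eqpred \bfun$, and for some $i \leq \min(n,k)$:
  the filters of $\afun$ and $\bfun$ contain $i$ and agree below $i$, $s_j \ismain t_j$ for regarded
  $j < i$, $s_i \grmain t_i$, and $s \rpomain t_j$ for all regarded $t_j$ with $j > i$.
\end{description}
Given the parameters, these relations can be evaluated in polynomial time, by tabulating them on
pairs of subterms (counting $t_0$ as a subterm of $t_0\ t_1$).

The syntactic pair has one more parameter: a quasi-ordering $\geqsort$ on the values of each sort,
such that $v \geqsort w$ implies that $v \grsort w$, or $v = w$, or both are minimal. Its inference
rules resemble those above, and we need only the following property, which is immediate from their
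form.
\begin{description}
\item[(Syn)] A derivation for $(s,t,\varphi,L)$ uses $\grsort$ and $\geqsort$ only in premises
  $\varphi \Vdash s' \grsort t'$ and $\varphi \Vdash s' \geqsort t'$, where $s',t'$ are theory
  subterms of $s,t$. These premises state that the comparison holds for all values satisfying
  $\varphi$. Given their truth values, the precedence and the filter, derivability is decidable in
  polynomial time.
\end{description}

\subsection{Properties}

\begin{lemma}[Kop~\cite{kop:24}]\label{lem:kop}
The relation $\ismain$ is a monotonic equivalence, $\geqmain$ is monotonic and contains
$\to_\kappa$, and $s \grmain t$ implies $s\ u \grmain t\ u$. Moreover $\grmain$ is well-founded and
$s \ismain t \grmain u$ implies $s \grmain u$. Hence no $\geqmain$-sequence has infinitely many
$\grmain$-steps.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $\Rules$ is orientable, then no reduction has infinitely many rule steps at the root. If $\Rules$
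is strongly orientable, then it terminates.
\end{lemma}

\begin{proof}
Consider a rule step $C[\ell\gamma] \to C[r\gamma]$, and let $D = C\nf$. As $(\ell\gamma)\nf$
contains a non-theory symbol, it is not part of any calculation redex. Therefore
\[
C[\ell\gamma]\nf = D[(\ell\gamma)\nf] \geqmain D[(r\gamma)\nf] \geqmain^* C[r\gamma]\nf .
\]
The first comparison is strict if $C$ is empty. It is also strict if the filter is full, since then
$\grmain$ is monotonic by (Args) and Lemma~\ref{lem:kop}. Calculation steps terminate and preserve
normal forms, so both claims follow from Lemma~\ref{lem:kop}.
\end{proof}

The next lemma lets us establish comparisons, and read off parameters from them.

\begin{lemma}\label{lem:basic}
Let $s = \afun\ s_1 \cdots s_n$ have base type, where $n \geq 0$.
\begin{enumerate}
\item\label{it:build} We have $s \rpomain t$ for every $t$ that is built by application from symbols
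  below $\afun$ and terms $u$ with $s \rpomain u$, such as the regarded arguments of $s$.
\item\label{it:force} Suppose the $s_i$ are distinct variables. Then $s \grmain s_i$ implies
  $i \in \filter(\afun)$, and $s \grmain \bfun\ t_1 \cdots t_k$ implies $\afun \grpred \bfun$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (\ref{it:build}) follows from (Copy), (Select) and (Appl). For (\ref{it:force}), a variable is
$\geqmain$ only itself, and is $\grmain$ no term. So (Args) and (Lex) do not apply to $s$, and
(Select) yields only the regarded $s_i$. This proves the first claim. It also shows that
$s \rpomain \bfun\ t_1 \cdots t_k$ comes from (Copy), or by (Appl) from
$s \rpomain \bfun\ t_1 \cdots t_{k-1}$. The second claim follows by induction on $k$.
\end{proof}

In Definition~\ref{def:maximal} it suffices to consider substitutions into normal forms, and from now
on we do so. In our lower bound constructions, the compared terms contain no calculation symbols and
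no applied variables of a theory type. Their instances are therefore already normal.

\section{Orientation with a fixed value ordering}\label{sec:fixed}

In this section $\grsort$ is fixed, and only the precedence and filter are to be found.

\subsection{Decidability}

The relation $\grmain$ is not stable under substitution. If $\symb{b} \grpred \symb{a}$ then
$F\ \symb{b} \grmain F\ \symb{a}$ for a variable $F$, but
$\symb{k}\ \symb{b} \ismain \symb{k}\ \symb{a}$ if $\filter(\symb{k}) = \emptyset$. Substitution can
also enable calculations. However, only the top of each substituted term matters. Call a substitution
\emph{flat} if it maps each variable of the requirement to a variable or to a term
$\afun\ w_1 \cdots w_k$ ($k \geq 0$) whose arguments are values or variables, with no variable used
twice.

\begin{lemma}\label{lem:flat}
In Definition~\ref{def:maximal} it suffices to consider flat substitutions.
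\end{lemma}

\begin{proof}
Let $\gamma$ be admissible. We factor it as $\gamma_0\delta$, using fresh variables.
\begin{itemize}
\item If $\gamma(x)$ is headed by a variable, let $\gamma_0(x) = z_x$ and $\delta(z_x) = \gamma(x)$.
\item If $\gamma(x) = \afun\ u_1 \cdots u_k$, obtain $\gamma_0(x)$ by replacing each non-value $u_i$
  by $z_{x,i}$, and let $\delta(z_{x,i}) = u_i$.
\end{itemize}
The arguments of a normal ground theory term are values, so $\gamma_0$ agrees with $\gamma$ on
$L \cup \Var(\varphi)$. Hence $\gamma_0$ is flat and admissible. Let $s_0 = (s\gamma_0)\nf$ and
$t_0 = (t\gamma_0)\nf$.

No $z_{x,i}$ is applied to an argument in $s_0$ or $t_0$. Thus $\delta$ maps every applied variable
to a term headed by a variable, and it maps no variable to a value. It therefore creates no
calculation redex, so $(s\gamma)\nf = s_0\delta$ and $(t\gamma)\nf = t_0\delta$.

It remains to see that $\delta$ preserves $\ismain$, $\grmain$ and $\rpomain$ between subterms of
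$s_0$ and $t_0$. We use induction on the derivation. The case $z_{x,i} \ismain z_{x,i}$ follows by
reflexivity. An instance of (Eq) or (Args) with head $z_x$ becomes an instance of the same rule with
a variable head, with the same additional arguments on both sides. In all other cases the left-hand
side is headed by a function symbol, and the same rule applies to the substituted terms.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\grsort$ be definable. Given a signature, a precedence and a filter, membership of a requirement
in $\succ^\star$ or $\succeq^\star$ is in $\mathrm{coNP}$. Hence orientability and strong
orientability with $\grsort$ are in $\SigP$. If $\geqsort$ is also fixed and definable, then
syntactic orientability is in $\PNP$.
\end{theorem}

\begin{proof}
To refute membership, guess the shape of a flat substitution $\gamma$, with unknowns in place of its
values. This shape has polynomial size. The terms $(s\gamma)\nf$ and $(t\gamma)\nf$ arise by
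evaluating the maximal base-type subterms $e_1,\dots,e_k$ that consist of theory symbols and
unknowns. Their comparison depends on the unknowns only through the truth values of the statements
$e_i \geqpred e_j$. Guess these, and check in polynomial time that the comparison fails. By
quantifier elimination, $\geqpred$ on values is given by fixed quantifier-free formulas with
congruences. So the consistency of the guesses with $\varphi$ is a sentence of existential Presburger
arithmetic, which can be verified in NP~\cite{pap:81}.

Guessing the precedence and filter first gives the bound $\SigP$. For the syntactic pair, the
polynomially many premises in (Syn) do not depend on the precedence or filter. We decide each with
one oracle query, and use one more query to ask whether a suitable precedence and filter exist.
\end{proof}

\subsection{Hardness from values}

We use the $\SigP$-complete problem of deciding a sentence
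$\Phi = \exists p_1 \dots p_n\,\forall q_1 \dots q_m.\,\psi$, where $\psi$ is propositional and
$n \geq 1$. It remains complete when $\psi$ is in disjunctive normal form~\cite{sto:76}.

\begin{theorem}\label{thm:values}
Suppose $1 \grsort 0$. From $\Phi$ one can compute in polynomial time a first-order system
$\Rules_\Phi$ for which the following are equivalent: (1) $\Phi$ is true; (2) $\Rules_\Phi$ is
strongly orientable with $\grsort$; (3) $\Rules_\Phi$ is orientable with $\grsort$; (4) $\Rules_\Phi$
terminates.
\end{theorem}

\begin{proof}
We use symbols $\symb{m},\symb{a}_i^0,\symb{a}_i^1 :: \mathsf{int} \arrtype \mathsf{o}$ for
$1 \leq i \leq n$, and symbols $\symb{c}$, $\bfun$, $\symb{h}$ of arities $n+1$, $2n$ and $2$. Let
$\top = \symb{m}\ 1$ and $\bot = \symb{m}\ 0$. We abbreviate
\begin{align*}
C_i[u] &= \symb{c}\ y_1 \cdots y_{i-1}\ u\ \top \cdots \top, &
N_i^0 &= (\symb{a}_i^0\ 0)\ (\symb{a}_i^1\ 1), \\
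G_i[N] &= \bfun\ x_1 \cdots x_{2i-2}\ N\ \bot \cdots \bot, &
N_i^1 &= (\symb{a}_i^0\ 1)\ (\symb{a}_i^1\ 0).
\end{align*}
Here $C_i[u]$ supplies the first $n$ arguments of $\symb{c}$, and $N$ and $N_i^b$ stand for two
consecutive arguments of $\bfun$. The rules, for $1 \leq i \leq n$, are:
\begin{description}
\item[(Open)] $\top \to \bfun\ \bot \cdots \bot$
\item[(Split$_i$)] $C_i[\top]\ G_i[\bot\ \bot] \to \symb{h}\ r_i^0\ r_i^1$, where
  $r_i^b = C_i[\symb{a}_i^b\ 1]\ G_i[N_i^b]$
\item[(Close)] $\bfun\ (\symb{a}_1^0\ z_1)\ (\symb{a}_1^1\ z_1') \cdots
  (\symb{a}_n^0\ z_n)\ (\symb{a}_n^1\ z_n') \to \top\ \ [\varphi]$
\item[(Merge$_i$)] $\symb{h}\ (C_i[\symb{a}_i^0\ 1]\ \top)\ (C_i[\symb{a}_i^1\ 1]\ \top) \to
  C_i[\top]\ \top$
\end{description}
The constraint $\varphi$ is
$\bigwedge_i (z_i \geq 0 \wedge z_i' \geq 0 \wedge z_i + z_i' = 1) \wedge
\neg\psi(z_1 = 1,\dots,z_n = 1,q_1,\dots,q_m)$.

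\emph{Suppose $\Phi$ is false.} For bits $b_1,\dots,b_k$, let
$P = \symb{c}\ (\symb{a}_1^{b_1}\ 1) \cdots (\symb{a}_k^{b_k}\ 1)\ \top \cdots \top$, with $n$
arguments. By downward induction on $k$,
\[
P\ (\bfun\ N_1^{b_1} \cdots N_k^{b_k}\ \bot \cdots \bot) \to^+ P\ \top .
\]
Indeed, for $k = n$ the rule (Close) applies, since some $\vec{q}$ falsifies $\psi(\vec{b},\vec{q})$.
For $k < n$ we use (Split$_{k+1}$), the induction hypothesis twice, and (Merge$_{k+1}$). Together
with (Open), the case $k = 0$ gives a cycle through $\symb{c}\ \top \cdots \top$ that contains a root
step. So (4) fails, and by Lemma~\ref{lem:sound} so does (3).

\emph{Suppose $\Phi$ is true,} with witness $\beta_1,\dots,\beta_n \in \{0,1\}$. Take the full filter
and let $\symb{c} \grpred \symb{m} \eqpred \symb{a}_1^{\beta_1} \eqpred \dots \eqpred
\symb{a}_n^{\beta_n}$, with all other symbols below $\symb{m}$. Then
\[
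\top \ismain \symb{a}_i^{\beta_i}\ 1, \qquad \bot \ismain \symb{a}_i^{\beta_i}\ 0, \qquad
\top \rpomain \bot, \qquad \top \grmain \symb{a}_i^{1-\beta_i}\ 1, \qquad
\bot \grmain \symb{a}_i^{1-\beta_i}\ 1 .
\]
We check an arbitrary admissible instance of each rule.
\begin{itemize}
\item (Open) decreases by (Copy). (Merge$_i$) decreases by (Select), with the argument for $\beta_i$.
\item For (Split$_i$) with left-hand side $\ell$, by (Copy) it suffices to show
  $\ell \rpomain r_i^b$ for both $b$. If $b = \beta_i$, the first $n$ arguments are equivalent and
  the last decreases by (Args), so (Lex) applies at position $n+1$. If $b \neq \beta_i$, then (Lex)
  applies at position $i$. The later arguments are handled by Lemma~\ref{lem:basic}(\ref{it:build}),
  as two uses of (Select) give $\ell \rpomain x_j$.
\item In a solution of $\varphi$ we have $z_i \neq \beta_i$ for some $i$. For this $i$, the left-hand
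  side of (Close) has the argument $\symb{a}_i^{\beta_i}\ 1 \ismain \top$, so (Select) applies.
\end{itemize}
So (2) holds. It implies (3), and by Lemma~\ref{lem:sound} also (4).
\end{proof}

\begin{corollary}
If $1 \grsort 0$, then every sound criterion that contains the systems strongly orientable with
$\grsort$ is $\SigP$-hard. Unless the polynomial hierarchy collapses, no such criterion can be
decided in polynomial time with an oracle for quantifier-free linear integer arithmetic.
\end{corollary}

\subsection{Hardness from filters}

The instability of $\grmain$ is a second source of hardness: a higher-order variable acts as a
universally quantified bit, which says whether its instance regards the next argument. This needs
applied variables in the left-hand side, which~\cite{kop:24} permits.

\begin{theorem}\label{thm:filters}
For every $\grsort$, orientability with $\grsort$ is $\SigP$-hard on problems whose terms involve no
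theory sorts, whose constraints are trivial, and whose sets $L$ are empty.
\end{theorem}

\begin{proof}
Let $\neg\psi$ be a conjunction of clauses $K_1,\dots,K_k$, and let $l_1,\dots,l_d$ list all literals
over $\vec{p},\vec{q}$. For each literal $l$ we take $H_l :: \mathsf{o} \arrtype \mathsf{o}$. It is a
function symbol if $l$ is a $p$-literal, and a variable if $l$ is a $q$-literal; $\vec{F}$ lists
these variables. Let
\[
U_j[u] = H_{q_j}\ (H_{\neg q_j}\ u), \qquad
T = \symb{c}\ (H_{l_1}\ \symb{b}) \cdots (H_{l_d}\ \symb{b}),
\]
and obtain $T_r$ from $T$ by replacing $H_l\ \symb{b}$ by $H_l\ \symb{a}$ for all $l \in K_r$. With
$\symb{e}$ a symbol of the appropriate type, the main strict requirement compares
\[
s = \symb{e}\ \vec{F}\ U_1[\symb{b}] \cdots U_m[\symb{b}]\ (\symb{h}\ T_1 \cdots T_k)
\quad\text{with}\quad
t = \symb{e}\ \vec{F}\ U_1[\symb{a}] \cdots U_m[\symb{a}]\ T .
\]
We add the weak requirement $\symb{k}\ x \succeq^\star \symb{k}\ y$ and, for all appropriate $i$, the
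strict requirements
\[
\symb{b} \succ^\star \symb{a}, \qquad
\symb{c}\ \vec{x} \succ^\star x_i, \qquad
\symb{c}\ \vec{x} \succ^\star \symb{h}\ x_1 \cdots x_1, \qquad
\bfun\ (H_{p_i}\ x)\ (H_{\neg p_i}\ x) \succ^\star x .
\]
Given a filter and a substitution $\gamma$, call $l$ \emph{live} if the head of $H_l\gamma$ regards
its last argument. If $l$ is live, then $u \grmain v$ implies
$(H_l\gamma)\ u \grmain (H_l\gamma)\ v$. Otherwise $(H_l\gamma)\ u \ismain (H_l\gamma)\ v$ for all
$u,v$.

\emph{Suppose $\Phi$ is true,} and fix a witness for $\vec{p}$. Let $\symb{k}$ and the $H_l$ for false
$p$-literals disregard their argument, and let all other arguments be regarded. Put
$\symb{e} \grpred \symb{c} \grpred \symb{b}$ above all other symbols. The added requirements are then
immediate. For the main one, take any $\gamma$.
\begin{itemize}
\item If $q_j$ and $\neg q_j$ are both live for some $j$, take the least such $j$. Then
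  $U_j[\symb{b}]\gamma \grmain U_j[\symb{a}]\gamma$, and the earlier arguments are equivalent. The
  later arguments of $t\gamma$ are built from $\vec{F}\gamma$ and symbols below $\symb{e}$. So
  $s\gamma \grmain t\gamma$ by (Lex) and Lemma~\ref{lem:basic}(\ref{it:build}).
\item Otherwise $U_j[\symb{b}]\gamma \ismain U_j[\symb{a}]\gamma$ for all $j$, and the witness extends
  to an assignment that makes all live literals true. It falsifies some $K_r$, so
  $T_r\gamma \ismain T\gamma$. Hence the last argument decreases by (Select), and
  $s\gamma \grmain t\gamma$ by (Args).
\end{itemize}

\emph{Suppose the problem is oriented.} By Lemma~\ref{lem:basic}(\ref{it:force}), $\symb{c}$ regards
all arguments and $\symb{c} \grpred \symb{h}$. The same lemma excludes
$\symb{k}\ x \grmain \symb{k}\ y$, so $\symb{k}\ x \ismain \symb{k}\ y$ and
$\filter(\symb{k}) = \emptyset$. The requirements for $\bfun$ can only be derived with (Select), so
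for each $i$ at least one of $H_{p_i}$ and $H_{\neg p_i}$ regards its argument. Choose truth values
for $\vec{p}$ such that $H_l$ regards its argument for each true $p$-literal $l$.

Assume that some choice of $\vec{q}$ now satisfies all $K_r$. Let $\gamma$ map $H_l$ to $\symb{k}$ for
the false $q$-literals $l$, and be the identity elsewhere. Then
$U_j[\symb{a}]\gamma \ismain U_j[\symb{b}]\gamma$ for all $j$, and all true literals are live. For
each $r$, the arguments of $T\gamma$ are pointwise $\geqmain$ those of $T_r\gamma$, at least one
strictly. So $T\gamma \rpomain T_r\gamma$, by (Lex) at the first strict position and (Select) for the
later ones. By (Copy), $T\gamma \grmain (\symb{h}\ T_1 \cdots T_k)\gamma$. Monotonicity gives
$t\gamma \geqmain^* s\gamma \grmain t\gamma$, contradicting Lemma~\ref{lem:kop}. Hence $\Phi$ is true.
\end{proof}

\begin{corollary}
For every definable $\grsort$, orientability with $\grsort$ is $\SigP$-complete.
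\end{corollary}

\section{Orientation with a free value ordering}\label{sec:free}

In~\cite{kop:24}, any well-founded value ordering is allowed. In this section we therefore call a
problem orientable if it is orientable with \emph{some} $\grsort$, and similarly for strong and
syntactic orientability. The facts we use about the analytical hierarchy can be found
in~\cite[Chapter~16]{rog:67}.

\subsection{The syntactic pair}

The syntactic pair can make only limited use of this freedom.

\begin{theorem}\label{thm:syntactic}
If a problem is syntactically orientable, then $\grsort$ and $\geqsort$ can be chosen computable from
the halting problem, with $\grsort$ of height below $\omega^2$. Syntactic orientability is in
$\Delta^1_1$.
\end{theorem}

\begin{proof}
Fix derivations of all requirements, with orderings $\grsort_0$ and $\geqsort_0$. By (Syn), there are
definable relations $G,W \subseteq \Int^2$ such that their premises of sort $\mathsf{int}$ say exactly
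that $G \subseteq {\grsort_0}$ and $W \subseteq {\geqsort_0}$. We may replace the orderings on $\Int$
by any others that contain $G$ and $W$ respectively.

Let $E = G \cup \{(v,w) \in W \mid v \neq w\}$. Let $N$ be the set of integers from which a possibly
empty $E$-path leads to the source of a $G$-edge, and let $M = \Int \setminus N$. The source of a
$G$-edge is not $\grsort_0$-minimal. If $v\ E\ w$ and $w$ is not minimal, then $v \grsort_0 w$. Hence
no element of $N$ is minimal, so $M \neq \emptyset$, and $E_N = E \cap N^2$ is contained in
$\grsort_0$ and thus well-founded. Put
\[
{\grsort} = E_N^+ \cup (N \times M), \qquad {\geqsort} = {\grsort} \cup {=} \cup M^2 .
\]
Then $\grsort$ is a well-founded ordering whose set of minimal elements is $M$, and $\geqsort$ is a
quasi-ordering of the required kind. We have $G \subseteq {\grsort}$, and $W \subseteq {\geqsort}$
because no $E$-edge leads from $M$ to $N$. As $N$ and $E_N^+$ are recursively enumerable, both
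orderings are computable from the halting problem.

For the height, quantifier elimination gives a number $d \geq 1$ with the following property. For
every $v$, the set $E(v) = \{w \mid v\ E\ w\}$ contains either finitely many or all but finitely many
elements of each of the $2d$ \emph{rays} $j + d\Nat$ and $-(j + d\Nat)$, where $0 \leq j < d$.
Suppose $v \in N$ has limit rank $\lambda$ in $E_N$. For some ray $A$, the ranks of the elements of
$E(v) \cap N \cap A$ are cofinal in $\lambda$. This set is then infinite, so it is cofinite in
$N \cap A$. Removing finitely many elements does not affect cofinality in a limit ordinal, so $A$
determines $\lambda$. Thus at most $2d$ limit ordinals occur as ranks. The ranks form an initial
segment of the ordinals, so $E_N$ has height at most $\omega \cdot (2d+1)$. The same bound holds for
$\grsort$, which gives $v \in N$ the rank $1 + \mathrm{rank}_{E_N}(v)$.

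Apart from well-foundedness, all conditions on $\grsort$ and $\geqsort$ are arithmetical in these
relations. Asking for the relations together with a strictly monotone map into $\omega^2$ is a
$\Sigma^1_1$ condition. Asking for their indices relative to the halting problem, with $\grsort$
well-founded, is a $\Pi^1_1$ condition. Both define syntactic orientability.
\end{proof}

\subsection{Subsuming criteria}

With the maximal pair, the equivalence class of minimal values can serve as an invariant. This makes
it possible to guess a new integer while preserving information stored in the old one.

\begin{theorem}\label{thm:pi}
From a recursively enumerable $E \subseteq \Nat^2$ one can compute a first-order system $\Rules_E$ of
three rules for which the following are equivalent: (1) $E$ is well-founded; (2) $\Rules_E$ is
strongly orientable; (3) $\Rules_E$ is orientable; (4) $\Rules_E$ terminates.
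\end{theorem}

\begin{proof}
Take a counter machine with states $1,\dots,K-1$ and halting state $2$ that behaves as follows.
Started in state $1$ with counters $(m,n,0,\dots,0)$, it reaches state $2$ if and only if $m\ E\ n$,
and its first counter then holds $n$. Add a \emph{fuel} counter, which each step decrements; the
machine blocks when the fuel is zero.

We code counters by exponents, following Minsky~\cite{min:67}. Let $p_1 = 4$, and let $p_2,p_3,\dots$
be distinct primes congruent to $1$ modulo $4$, one for each further counter. The $j$-th counter of an
integer $x > 0$ is the largest $e$ such that $p_j^e$ divides $x$. The configuration with state $q$ and
number $x$ is coded as $Kx+q$. A machine step is then expressed by a constraint
$\mathit{step}(u,u')$. A \emph{restart} is a pair $(Kx+2,Kx'+1)$ with $x,x' > 0$, in which all
counters of $x'$ are zero except possibly the first two and the fuel. It is \emph{faithful} if $x$ and
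$x'$ have the same first counter.

Let $\nu_p(x)$ be the exponent of the prime $p$ in $x$, and let
$D = \{x > 0 \mid \nu_2(x) \text{ is even}\}$. We observe:
\begin{description}
\item[(a)] If $x$, $x'$ and $2(x+x')$ are in $D$, then $x$ and $x'$ have the same first counter.
  Otherwise $\nu_2(x) \neq \nu_2(x')$, so $\nu_2(x+x') = \min(\nu_2(x),\nu_2(x'))$ is even and
  $2(x+x') \notin D$.
\item[(b)] The converse holds if $x$ and $x'$ are products of the $p_j$. In that case $x = 4^m r$ and
  $x' = 4^m r'$ with $r$ and $r'$ congruent to $1$ modulo $4$, so $\nu_2(2(x+x')) = 2m+2$.
\end{description}
The system has one non-theory symbol $\afun$, with five integer arguments. Writing $\vec{w}$ for
$w_1\ w_2\ w_3$, its rules are:
\begin{description}
\item[(Step)] $\afun\ \vec{w}\ u\ k \to \afun\ \vec{w}\ u'\ k$, with the constraint
  $\mathit{step}(u,u')$.
\item[(Grow)] $\afun\ \vec{w}\ u\ k \to \afun\ \vec{w}'\ u\ k'$, with the constraint that
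  $k' \in K\Nat$, $k = k'+K$, and for each $i$ either $w_i' = w_i$, or $w_i < 0$ and $3w_i' = 4w_i$.
\item[(Guess)] $\afun\ \vec{w}\ u\ k \to \afun\ \vec{w}'\ u'\ k'$, with the constraint that $(u,u')$
  is a restart $(Kx+2,Kx'+1)$, that $(w_1,w_2,w_3) = (-x,-x',-2(x+x'))$, that each $w_i'$ is negative
  and odd, and that $k' \geq 0$.
\end{description}

\emph{Suppose $E$ has an infinite chain.} Then there is an infinite sequence of machine steps and
faithful restarts in which all numbers $x$ are products of the $p_j$. By (b), each restart requires
values $w_i$ in $-D$. An element $-4^a r$ of $-D$, with $r$ odd, is obtained from the odd number
$-3^a r$ by $a$ applications of (Grow). The start term or the previous (Guess) can supply these odd
numbers and a sufficiently large $k \in K\Nat$, and (Step) leaves them unchanged. So there is an
infinite sequence of root steps, and (3) and (4) fail.

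\emph{Suppose $E$ is well-founded.} Let $Q \subseteq \Nat^2$ consist of the machine steps, the
faithful restarts, and the pairs $(k+K,k)$ with $k \in K\Nat$. An infinite $Q$-chain would consist of
configurations. It would contain infinitely many restarts, because steps consume fuel. The first
counters at consecutive restarts would then form an infinite $E$-chain. So $Q$ is well-founded. Let
$v \grsort w$ if and only if $\rho(v) > \rho(w)$, where
\[
\rho(v) = \begin{cases}
0 & \text{if } -v \in D, \\
1 + \nu_3(-v) & \text{if } v < 0 \text{ and } -v \notin D, \\
1 + \mathrm{rank}_Q(v) & \text{if } v \geq 0 .
\end{cases}
\]
The minimal integers are those in $-D$. Take the full filter.
\begin{itemize}
\item (Step) decreases by (Args).
\item In (Grow), if $w_i < 0$ and $3w_i' = 4w_i$, then either both values are minimal, or neither is
  and $\nu_3$ drops by one. So always $w_i \geqmain w_i'$. Since $k \grmain k'$, (Args) applies.
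\item In (Guess), all $w_i'$ are minimal. If some $w_i$ is not, (Lex) applies at the first such
  position. Otherwise $w_i \ismain w_i'$ for all $i$, the restart is faithful by (a), and (Lex)
  applies at position $4$. In both cases the later arguments are values, which are below $\afun$.
\end{itemize}
So (2) holds, and it implies (3) and (4).
\end{proof}

Well-foundedness of recursively enumerable relations is $\Pi^1_1$-complete. So we obtain the following
bound, which is optimal because termination is itself a $\Pi^1_1$ property.

\begin{corollary}
Every sound criterion that contains all strongly orientable systems is $\Pi^1_1$-hard.
\end{corollary}

\subsection{Order clauses}

Orientability itself is harder still, because (Select) can impose disjunctions on the value ordering.
An \emph{order clause} is an expression
\[
\theta \Longrightarrow u_1 \grpred v_1 \vee \dots \vee u_k \grpred v_k \qquad (k \geq 1),
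\]
where $\theta$ is a constraint and the $u_i,v_i$ are linear integer expressions. A value ordering
\emph{satisfies} it if the implication holds, in the extended precedence, for all values of the
variables.

\begin{lemma}\label{lem:clauses}
From a finite set $\Gamma$ of order clauses one can compute a first-order system $\Rules_\Gamma$ such
that, for every $\grsort$, the following are equivalent: (1) $\grsort$ satisfies $\Gamma$;
(2) $\Rules_\Gamma$ is strongly orientable with $\grsort$; (3) $\Rules_\Gamma$ is orientable with
$\grsort$.
\end{lemma}

\begin{proof}
By repeating disjuncts we may assume that all clauses have the same length $k$. Let $\symb{a}$ and
$\symb{b}$ be constants, let $\bfun$ have arity $k$, and let $\symb{c}$ take $k$ integers and one
argument of sort $\mathsf{o}$. The system has the four rules
\[
\symb{b} \to \symb{a}, \qquad \symb{c}\ \vec{x}\ z \to z, \qquad
\symb{c}\ \vec{x}\ z \to \symb{b}, \qquad \symb{c}\ \vec{x}\ z \to \bfun\ z \cdots z .
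\]
For each clause it also has the rule
$\bfun\ s_1 \cdots s_k \to t\ [\theta \wedge \bigwedge_i (x_i = u_i \wedge y_i = v_i)]$, where the
$x_i,y_i$ are fresh and
\[
s_r = \symb{c}\ y_1 \cdots y_{r-1}\ x_r\ y_{r+1} \cdots y_k\ \symb{a}, \qquad
t = \symb{c}\ y_1 \cdots y_k\ \symb{b} .
\]
Below, $x_i$ and $y_i$ also denote their values in an instance of this rule.

Assume (1). Take the full filter, $\symb{c} \grpred \symb{b} \grpred \symb{a}$ and
$\symb{c} \grpred \bfun$. The first four rules decrease by Lemma~\ref{lem:basic}(\ref{it:build}). In
an instance of a clause rule we have $x_r \grpred y_r$ for some $r$. Then $s_r \grmain t$ by (Lex),
and (Select) applies. This gives (2), which implies (3).

Assume (3). By Lemma~\ref{lem:basic}(\ref{it:force}), the first four rules force
$\symb{c} \grpred \symb{b} \grpred \symb{a}$, $\symb{c} \grpred \bfun$ and
$k+1 \in \filter(\symb{c})$. In particular $\symb{a} \not\geqmain \symb{b}$. Consider an instance
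$S \grmain t$ of a clause rule. A \emph{prefix} of $t$ is $\symb{c}$ applied to an initial segment of
the arguments of $t$.

As $\symb{c} \grpred \bfun$, none of (Args), (Copy) and (Lex) compares $S$ with a prefix of $t$. Nor
does (Select) yield a proper prefix, since these have arrow types. By induction on its length, no
proper prefix is obtained by (Appl) either. So $S \rpomain t$ holds by (Select), and
$s_r \geqmain t$ for some $r$.

Since $\symb{a} \not\geqmain \symb{b}$, this does not follow by (Eq) or (Args), so $s_r \rpomain t$.
Take the shortest prefix $t'$ of $t$ with $s_r \rpomain t'$. Minimality excludes (Appl), and the equal
heads exclude (Copy). The arguments of $s_r$ are constants below $\symb{c}$, so
Lemma~\ref{lem:basic}(\ref{it:force}) excludes (Select). Hence (Lex) is used, and the only position at
which a decrease is possible is $r$. Thus $x_r \grmain y_r$, which means $x_r \grpred y_r$. This
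proves (1).
\end{proof}

Order clauses can in turn describe any relation that is enumerable from a guessed oracle. We code a
binary string by the number whose binary expansion is $1$ followed by that string. For
$R \subseteq \Nat^3$ and $X \in \{0,1\}^\Nat$, let
\[
R^X = \{(m,n) \mid (c,m,n) \in R \text{ for the code } c \text{ of some finite prefix of } X\}.
\]
Every relation that is recursively enumerable uniformly in an oracle $X$ has the form $R^X$ for a
recursively enumerable $R$. The next proof recovers multiplication from the squares, a classical
device for extensions of Presburger arithmetic (see, e.g.,~\cite{hal:91}). Here the squares are stored
in the way two chains of values interleave.

\begin{lemma}\label{lem:oracle}
From a recursively enumerable $R \subseteq \Nat^3$ one can compute a finite set $\Gamma$ of order
clauses such that:
\begin{enumerate}
\item\label{it:exists} if some $R^X$ is well-founded, then some value ordering satisfies $\Gamma$;
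\item\label{it:height} if $\grsort$ satisfies $\Gamma$, then some $R^X$ is well-founded and has height
  at most that of $\grsort$.
\end{enumerate}
\end{lemma}

\begin{proof}
All variables in this proof range over $\Nat$, which the constraints can enforce. By the
Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat:93}, one can compute a polynomial equation
that defines $R$ existentially. Naming its subterms and using $2xy = (x+y)^2 - x^2 - y^2$, we obtain a
conjunction $\theta$ of linear equations such that
\[
(c,m,n) \in R \iff \exists \vec{w},\vec{y},\vec{z}.\ \theta(c,m,n,\vec{w},\vec{y},\vec{z}) \wedge
\textstyle\bigwedge_i z_i = y_i^2 .
\]
Let $A(x),B(x),P(x),Q(x),V(x)$ stand for $5x$, $5x+1$, $5x+2$, $5x+3$, $5x+4$. We abbreviate
\[
\Sq(y,z) \ :=\ A(z+1) \grpred B(y) \wedge B(y) \grpred A(z), \qquad
\Pre(c) \ :=\ P(c) \grpred Q(c),
\]
and consider the following conditions:
\begin{description}
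\item[(Square)] $\Sq(0,0)$, and $\Sq(y,z) \Longrightarrow \Sq(y+1,z+2y+1)$.
\item[(Oracle)] $\Pre(1)$, and $\Pre(c) \Longrightarrow \Pre(2c) \vee \Pre(2c+1)$.
\item[(Edge)] $\theta \wedge \Pre(c) \wedge \bigwedge_i \Sq(y_i,z_i) \Longrightarrow
  V(m) \grpred V(n)$.
\end{description}
To obtain $\Gamma$, split the conjunctions in the conclusions, and replace each premise $u \grpred v$
by a disjunct $v \grpred u$ in the conclusion. Since $\grpred$ is asymmetric, $\Gamma$ implies the
three conditions. If $\grsort$ is total on $\Int$ the converse holds as well, because the two sides
of each such premise differ modulo $5$.

For (\ref{it:exists}), let $R^X$ be well-founded. We well-order $\Int$ by placing four blocks one
above the other:
\begin{itemize}
\item the negative integers, by absolute value;
\item the $A(z)$ in order of $z$, with each $B(y)$ inserted directly above $A(y^2)$;
\item the pairs $\{P(c),Q(c)\}$ in order of $c$, with $P(c)$ above $Q(c)$ exactly if $c$ codes a prefix
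  of $X$;
\item the $V(m)$, ordered first by the rank of $m$ in $R^X$ and then by $m$.
\end{itemize}
Now $\Sq(y,z)$ holds exactly if $z = y^2$, and $\Pre(c)$ exactly if $c$ codes a prefix of $X$. So the
three conditions hold, and therefore so does $\Gamma$.

For (\ref{it:height}), (Square) gives $\Sq(y,y^2)$ for all $y$ by induction. By (Oracle) there is an
$X$ such that $\Pre(c)$ holds for the codes $c$ of all its prefixes. By (Edge), $(m,n) \in R^X$ then
implies $V(m) \grpred V(n)$. So $R^X$ is well-founded, and the rank of $m$ is at most that of $V(m)$.
\end{proof}

\subsection{Complexity and heights}

We use the following normal form. Every $\Sigma^1_2$ statement, possibly with number and set
parameters, is equivalent to a statement ``$T^Z$ is well-founded for some $Z \in \{0,1\}^\Nat$'',
where $T^Z \subseteq \Nat^2$ is recursively enumerable uniformly in $Z$ and the parameters.

\begin{theorem}\label{thm:sigma}
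Orientability and strong orientability are $\Sigma^1_2$-complete, already for first-order rewrite
systems. In particular, neither reduces to termination.
\end{theorem}

\begin{proof}
For a given problem there are finitely many precedences and filters. That $\grsort$ is a strict
ordering for which one of these orients all instances is arithmetical in $\grsort$, and
well-foundedness is $\Pi^1_1$. So the suitable value orderings form a $\Pi^1_1$ class, uniformly in
the problem, and its non-emptiness is $\Sigma^1_2$.

Conversely, let $S \subseteq \Nat$ be $\Sigma^1_2$. By the normal form, from $e$ we can compute a
recursively enumerable $R$ such that $e \in S$ if and only if some $R^X$ is well-founded. By
Lemmas~\ref{lem:oracle} and~\ref{lem:clauses}, this holds if and only if the resulting system
$\Rules_\Gamma$ is orientable, and if and only if it is strongly orientable. The last claim follows
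because termination is $\Pi^1_1$.
\end{proof}

\begin{theorem}\label{thm:heights}
Every orientable problem is orientable with a value ordering of height below $\delta^1_2$. For every
$\alpha < \delta^1_2$ there is a finite, strongly orientable, first-order system that is not
orientable with any value ordering of height below $\alpha$.
\end{theorem}

\begin{proof}
By the Kond\^o--Addison theorem, every non-empty $\Pi^1_1$ class has a $\Delta^1_2$ member. So an
orientable problem is orientable with a $\Delta^1_2$ value ordering. Its height is at most the order
type of the Kleene--Brouwer ordering on its finite descending sequences. This is a $\Delta^1_2$
well-ordering, so its type is below $\delta^1_2$.

Now let $Y_0 \in \{0,1\}^\Nat$ be a $\Delta^1_2$ code of the ``greater than'' relation of a
well-ordering of $\Nat$ of type at least $\alpha$. The statement $Y = Y_0$ is $\Sigma^1_2$ in $Y$,
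because $\Sigma^1_2$ is closed under number quantifiers. By the normal form, it holds exactly if
$T^{Y,Z}$ is well-founded for some $Z$, where $T^{Y,Z}$ is recursively enumerable uniformly in $Y$
and $Z$. Write an oracle as a join $X = Y \oplus Z$. Choose a recursively enumerable $R$ such that
$R^X$ is the disjoint union of $T^{Y,Z}$ and the relation coded by $Y$. Then some $R^X$ is
well-founded. Whenever $R^X$ is well-founded we have $Y = Y_0$, so its height is at least $\alpha$.
Lemmas~\ref{lem:oracle} and~\ref{lem:clauses} give the required system.
\end{proof}

Hyperarithmetical well-founded relations have height below the Church--Kleene ordinal
$\omega_1^{\mathrm{CK}}$, and $\omega_1^{\mathrm{CK}} < \delta^1_2$. Taking
$\alpha = \omega_1^{\mathrm{CK}}$ gives:

\begin{corollary}
There is a finite first-order system over linear integer arithmetic that is strongly orientable, but
is not orientable with any hyperarithmetical value ordering, and so not with any computable one.
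\end{corollary}

\end{document}
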